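# How Much Must a Publisher Hide? Near-Optimal Ad Auctions with Decoy Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher that privately observes an impression's audience segment earns the most by disclosing nothing and collecting a bid for every possible segment. But segments multiply exponentially with targeting attributes. This paper shows that the publisher can instead announce a shortlist, in which the true segment is hidden among random decoys, and take bids on the shortlist alone. The length needed is bounded independently of the number of segments.

We study Bayesian incentive compatible position auctions with $A$ independent advertisers. Values lie in $[0,1]$, have finite support, and may be arbitrarily correlated across segments. Let $H$ be $A$ plus the total Wyner common information of the advertisers' priors, and let $\Lambda$ be the sum of the slot effects. In every such market, shortlists of at most $2k$ segments lose at most $13\Lambda(H\ln(eA)/k)^{1/8}$ per impression relative to the optimal auction. If no segment has probability above $1/k$, the loss is at most $8\Lambda(H/k)^{1/4}$.

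The second rate is tight. With one slot, and common information per advertiser at least a large constant times $\ln(A/\varepsilon)$, there are markets in which every disclosure policy needs shortlists of length $\Omega(H/\varepsilon^4)$ to lose less than $\varepsilon$. The analysis also shows that selling fully disclosed impressions in large enough batches is nearly optimal. With $T$ equally likely segments, bounded $\Lambda$ and $H=o(T)$, it identifies optimal revenue asymptotically with a linear program over latent advertiser classes.

**Keywords:** Ad Auctions, Information Disclosure, Bundling, Mechanism Design, Common Information

## 1 Introduction

Publishers know more than advertisers about the impressions they sell. Sharing this knowledge improves matching, but it can leave each impression with few serious bidders (Levin and Milgrom 2010).

When the publisher designs the auction as well as the disclosure policy, the revenue-maximizing choice is complete secrecy. Daskalakis, Papadimitriou and Tzamos (2016) prove this by identifying segments with the goods in a multi-item auction. Tunuguntla, Mela and Pratt (2026) build a position auction on the same principle and estimate large gains at a retail media platform. Their advertisers bid on every segment and are told nothing beforehand. They name bid complexity, scalability and transparency as the obstacles to adoption.

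These obstacles raise a quantitative question. Full disclosure requires one bid and may forgo much of the revenue. Complete secrecy requires about a billion bids when there are thirty binary attributes. How far toward secrecy must the publisher go?

We measure a disclosure policy by its *shortlists*, the sets of segments that remain possible after the announcement. We measure a market by Wyner's *common information*, the least information a latent variable must carry to make an advertiser's segment values independent. The results assume independent advertisers, finitely supported values in $[0,1]$ and Bayesian incentives. Losses are additive, and the benchmark is the optimal auction under complete secrecy.

First, random decoys approach the optimal revenue at a polynomial rate that does not involve the number of segments (Theorem 3). The disclosure policy uses only the distribution of traffic. The auction that follows uses the priors and is exactly incentive compatible.

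Second, when each segment is rare, we determine the worst-case rate. With one slot and $A$ advertisers, each with common information at most $I_0$, a loss of $\varepsilon$ requires shortlists of length $\Theta(AI_0/\varepsilon^4)$, provided $I_0$ exceeds a constant times $\ln(A/\varepsilon)$. The lower bound covers every disclosure policy and every auction (Theorem 4).

Third, with many equally likely segments and sublinear common information, the optimal auction problem reduces asymptotically to a program in which advertisers pay class fees and are ranked by scalar scores (Corollary 5).

Fourth, secrecy can be replaced by batching. A publisher can disclose every impression, take one bid per impression, and approach the optimal revenue by clearing impressions together (Corollary 6).

Section 2 reviews related work and Section 3 gives examples. Section 4 sets up the model and the mechanism. Section 5 states the results, and Section 6 discusses their limits. Proofs are in the Web Appendix.

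## 2 Background and Related Literature

### 2.1 Disclosure in Ad Auctions

Emek et al. (2012) and Badanidiyuru, Bhawalkar and Xu (2018) optimize disclosure ahead of a second-price auction. Chen, Qin and Liu (2013) require signals to leave many segments possible, in order to protect privacy. Daskalakis, Papadimitriou and Tzamos (2016) and Tunuguntla, Mela and Pratt (2026) let the auction vary and conclude that nothing should be disclosed. We bound the cost of departing from that conclusion.

Hiding the true state among samples from its prior is a device of Dughmi and Xu (2016), who use it to compute approximately persuasive signals. Here each signal is followed by a multidimensional auction, whose incentive constraints must hold exactly.

### 2.2 Selling Many Goods

Bakos and Brynjolfsson (1999) and Armstrong (1999) use the law of large numbers to price many goods for one buyer. Armstrong also treats correlation through a few taste parameters. Cai and Huang (2013) obtain nearly optimal auctions for several buyers with independent values and monotone hazard rates. Cai and Daskalakis (2022) design mechanisms for values close to a low-dimensional linear model.

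Under general correlation, simple mechanisms can perform arbitrarily badly (Hart and Nisan 2019). The optimum is then described by linear programs over all valuation vectors (Cai, Daskalakis and Weinberg 2012) or by duality (Kolesnikov et al. 2022). Our class program combines the quotas of Jackson and Sonnenschein (2007) with screening in the manner of Courty and Li (2000). To our knowledge, the link between its accuracy and common information is new, as is the tight bound on shortlists.

### 2.3 Matching and Information Bounds

We restore exact incentives by matching types to surrogates (Hartline, Kleinberg and Malekian 2011; Bei and Huang 2011) and discounting payments (Daskalakis and Weinberg 2012; Cai et al. 2021). Proposition 2 is a version of that known argument. Bounding selection bias by mutual information follows Russo and Zou (2016) and Xu and Raginsky (2017). The lower bound uses the soft covering idea of Wyner (1975), in a high-probability form like that of Cuff (2016).

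## 3 Numerical Example and Intuition

The calculations in this section are illustrations and are not used in the proofs.

### 3.1 Independent Values

Take one advertiser and a very large number of equally likely segments, with independent uniform values on $[0,1]$. Full disclosure earns $0.25$. Complete secrecy earns almost $0.5$, because the value of the bundle is nearly deterministic.

One decoy creates the two-segment example of Tunuguntla, Mela and Pratt, which earns about $0.275$. With 99 decoys, a bundle price of $0.44$ earns about $0.43$. The gain comes from averaging over the shortlist, and the other segments play no role.

### 3.2 Correlated Values

Now let the advertiser value a relevant impression at $1/2$ or at $1$, with equal probability, and other impressions at zero. For each of the two levels there are $N$ possible sets of relevant segments. Each set is a random half of all segments, drawn once and known to the publisher.

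Under secrecy, the publisher offers every set at its full value. A high-value advertiser gains almost nothing from a cheap set, since only half of that set is relevant to it. Revenue is about $3/8$.

On a shortlist much shorter than $\ln N$, relevance looks like fair coin flips at both levels. The publisher can no longer use the pattern of demand to screen, and it earns about $1/4$. The shortlist must be long enough to reveal the latent structure of the prior.

### 3.3 The Fourth Power

With $m$ value levels, much fainter patterns are useful. A pattern of strength $1/m^2$ reduces the information rent by that order at each of $m$ steps, for a total gain of order $1/m$. Detecting one of $N$ such patterns takes about $m^4\ln N$ segments. If each advertiser cares about only a $1/A$ share of segments, it takes $A$ times as many. Setting $\varepsilon=1/m$ gives $A\ln N/\varepsilon^4$.

## 4 Problem Setup and Proposed Mechanism

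### 4.1 Model

A publisher sells $S$ slots with effects $1=\alpha_1\ge\dots\ge\alpha_S\ge0$. Write $\Lambda=\sum_s\alpha_s$. The impression belongs to segment $t\in[T]$ with probability $p_t>0$, and only the publisher observes $t$.

Advertiser $a\in[A]$ values slot $s$ in segment $t$ at $\alpha_sv_{at}$, where $v_{at}\in[0,1]$ includes the segment and advertiser effects on clicks. The vectors $v_a\sim F_a$ are private, and are independent of each other and of $t$. Each $F_a$ has finite support.

A random assignment of slots gives each advertiser an expected slot effect $x_a$. Let $X\subseteq[0,1]^A$ be the set of attainable vectors. It is a polytope, it is closed under lowering coordinates, and $\sum_ax_a\le\Lambda$ on $X$.

A mechanism maps reports to an allocation $x_t\in X$ for each segment and to payments $m_a$. Given weights $\mu\in\mathbb R_+^T$, advertiser $a$ has utility $\sum_t\mu_tv_{at}x_{at}-m_a$. Let $\mathrm{Rev}(\mu)$ be the largest expected revenue among mechanisms that are Bayesian incentive compatible (BIC) and interim individually rational (BIR). The benchmark is $\mathrm{OPT}=\mathrm{Rev}(p)$.

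### 4.2 Disclosure Policies

A disclosure policy sends a signal $\sigma$ with probability $\pi(\sigma\mid t)$ before bidding. It earns
$$\sum_\sigma\mathrm{Rev}(\mu^\sigma),\qquad \mu^\sigma_t=p_t\,\pi(\sigma\mid t).$$
The *shortlist* of $\sigma$ is the support of $\mu^\sigma$.

The function $\mathrm{Rev}$ is positively homogeneous. It is monotone, because allocations can be scaled down. It is superadditive, because mechanisms can be combined by averaging allocations in proportion to the weights and adding payments. Hence no policy earns more than $\mathrm{OPT}$.

Advertisers need to bid only on the shortlist. The publisher can draw the other coordinates from $F_a$ conditional on the bids, which changes neither incentives nor revenue.

### 4.3 Common Information

A *class variable* for advertiser $a$ is a finite random variable $\theta_a$ such that $v_{a1},\dots,v_{aT}$ are independent given $\theta_a$. We take the pairs $(\theta_a,v_a)$ to be independent across advertisers. Class variables always exist, since $\theta_a=v_a$ is one.

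The *common information* of $F_a$ is the infimum of the mutual information $I(\theta_a;v_a)$ over class variables (Wyner 1975). We measure information in nats. Common information is zero for independent values and at most $\ln N$ for a mixture of $N$ product distributions. Given class variables, put
$$H=A+\sum_aI(\theta_a;v_a).$$

### 4.4 The Class Program

Fix class variables, and let $Q_{at}^\theta$ be the law of $v_{at}$ given $\theta_a=\theta$. A *local rule* chooses $x_t\in X$ as a function of $(\theta_a,v_{at})_{a\in[A]}$ only. Let $y_{at}(\theta,w)$ be advertiser $a$'s expected allocation given $\theta_a=\theta$ and $v_{at}=w$. Define
$$W_a(\theta)=\sum_tp_t\,\mathbb E_{w\sim Q^\theta_{at}}\big[w\,y_{at}(\theta,w)\big],\qquad M_a(\theta,\theta')=\sum_tp_t\max\mathbb E\big[w\,y_{at}(\theta',w')\big].$$
Each maximum is over couplings of $w\sim Q_{at}^\theta$ and $w'\sim Q_{at}^{\theta'}$. Thus $M_a(\theta,\theta')$ is the most that class $\theta$ can obtain with bids that are distributed like those of class $\theta'$.

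The *class program* chooses a local rule and fees $f_a(\theta)$ to maximize $\sum_a\mathbb Ef_a(\theta_a)$, subject to
$$W_a(\theta)-f_a(\theta)\ \ge\ \max\{0,\ M_a(\theta,\theta')-f_a(\theta')\}\qquad\text{for all }a,\theta,\theta'.\tag{1}$$
Denote its value by $\mathrm{CL}$. The constraints are indexed by pairs of classes, even when there are exponentially many valuation vectors.

**Proposition 1.** *For any class variables, $\mathrm{OPT}\le\mathrm{CL}\le\Lambda$. Moreover, there are scores $\sigma_{at}(\theta_a,v_{at})$ such that an optimal local rule maximizes $\sum_a\sigma_{at}x_{at}$ over $X$ in each segment.*

*Proof.* See Web Appendix A.

The optimal local rule therefore fills slots in order of score. The scores play the role of marginal revenues.

### 4.5 The Decoy Auction

**Announcement.** Fix an integer $k\ge1$, and let $B=\{t:p_t>1/k\}$ be the set of frequent segments. If the true segment is outside $B$, the publisher draws $k-1$ independent decoys from $p$ and inserts the true segment at a uniformly random position. Otherwise it draws all $k$ entries from $p$. It announces the resulting list $L=(t_1,\dots,t_k)$.

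The probability of the pair $(t,L)$ is $p_{t_1}\cdots p_{t_k}\,\mu^L_t$, where
$$\mu_t^L=p_t\quad(t\in B),\qquad \mu_t^L=\frac{|\{i:t_i=t\}|}{k}\quad(t\notin B).$$
Shortlists have at most $2k$ segments, and at most $k$ if $B$ is empty. The policy earns
$$\mathrm{Rev}_k=\mathbb E\,\mathrm{Rev}(\mu^L),\qquad L\sim p^{\otimes k}.$$

**Allocation and payments.** A solution of the class program is not itself incentive compatible on a shortlist. The auction repairs it by letting each advertiser buy the treatment of a surrogate valuation, at prices that keep the distribution of surrogates equal to the prior.

Formally, let $r_1,\dots,r_A$ be finite random seeds, independent of each other and of the valuations. A *target* consists of fees $f_a(v_a,r_a)$ and a feasible allocation rule with inputs $(v_a,r_a)_a$. Fix weights $\mu$. Let $u_a(v,v',r)$ be advertiser $a$'s expected utility under the target when its valuation is $v$, its input is $(v',r)$, and the other inputs are truthful.

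A *rematching* is a joint law of $(r,v,v',J)$ in which $J\in\{0,1\}$ and both $(r,v)$ and $(r,v')$ are distributed as $(r_a,v_a)$. The event $J=0$ represents opting out. Define
$$\Delta_a=\max_{\text{rematchings}}\mathbb E[J\,u_a(v,v',r)]-\mathbb E[u_a(v,v,r)]\ \ge 0.$$

**Proposition 2.** *For every target and every $\delta\in(0,1)$,*
$$\mathrm{Rev}(\mu)\ge(1-\delta)\sum_a\big(\mathbb Ef_a-\Delta_a/\delta\big).$$

*Proof.* See Web Appendix A.

## 5 Theoretical Analysis

All results concern the model of Section 4.1.

### 5.1 Revenue Guarantee

**Theorem 3.** *Fix any class variables and any integer $k\ge1$.*

*(a) Suppose that no segment has probability above $1/k$, or more generally that each $\theta_a$ determines $v_{at}$ for all $t\in B$. Then*
$$\mathrm{CL}-8\Lambda\Big(\frac Hk\Big)^{1/4}\le\mathrm{Rev}_k\le\mathrm{OPT}\le\mathrm{CL}.$$

*(b) For every segment distribution,*
$$\mathrm{Rev}_k\ge\mathrm{OPT}-13\Lambda\Big(\frac{H\ln(eA)}{k}\Big)^{1/8}.$$

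*Proof.* See Web Appendix B.

Neither $\mathrm{Rev}_k$ nor $\mathrm{OPT}$ depends on the class variables. In (b), and in (a) when $B$ is empty, the bound on $\mathrm{OPT}-\mathrm{Rev}_k$ therefore holds with $H$ equal to $A$ plus the total common information.

The difficulty is that an advertiser sees the list before choosing among exponentially many reports, so it can fit its report to the sampling error. The proof controls this in two steps. Transport duality splits the value of a rematching into a term in the true values and a term in the surrogate values, and both kinds of values follow the prior. Each term can then be biased only through the choice of classes, which carries little information.

Part (b) needs a further step, because the allocation of rare segments may depend on the values of all frequent segments. We compress that dependence into a short random label.

### 5.2 No Disclosure Policy Has a Better Rate

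**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $A\ge1$, $0<\varepsilon<c$ and $I_0\ge C\ln(A/\varepsilon)$. There is a one-slot market with equally likely segments and $A$ identically distributed advertisers, each with common information at most $I_0$, such that every disclosure policy whose shortlists have at most $cAI_0/\varepsilon^4$ segments earns at most $\mathrm{OPT}-\varepsilon$.*

*Proof.* See Web Appendix C.

This market has enough segments for Theorem 3(a) to apply with $k=\lceil H(8/\varepsilon)^4\rceil$. The two theorems thus match up to a constant factor, jointly in the number of advertisers, the common information and the accuracy. In this range, tailoring disclosure to the priors cannot improve on the worst-case rate of random decoys.

### 5.3 Optimal Revenue with Many Segments

Taking $k=T$ in Theorem 3(a) gives a result that does not concern disclosure.

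**Corollary 5.** *With $T$ equally likely segments, $0\le\mathrm{CL}-\mathrm{OPT}\le8\Lambda(H/T)^{1/4}$.*

With one slot, $\mathrm{OPT}$ is the optimal revenue per good from selling $T$ goods to additive bidders. The corollary determines that revenue asymptotically for all priors in our model with $H=o(T)$, whatever form the correlation takes.

### 5.4 Full Disclosure with Batches

Suppose that the publisher collects $n$ independent impressions, discloses all their segments, and sells them in one auction. Valuation vectors are fixed during the batch, and each advertiser submits one bid per impression. Revenue per impression is $\mathrm{Batch}_n=\mathbb E\,\mathrm{Rev}(\hat p)$, where $\hat p$ is the empirical distribution of the batch.

**Corollary 6.** *If no segment has probability above $1/k$, then $\mathrm{Batch}_k=\mathrm{Rev}_k$. In general, for all integers $n,k\ge1$,*
$$\mathrm{Batch}_{nk}\ge\mathrm{Rev}_k-3\Lambda\sqrt{\ln(ek)/n}.$$

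*Proof.* See Web Appendix B.

Secrecy raises revenue because it bundles impressions that might have arrived. Bundling impressions that did arrive works nearly as well.

### 5.5 Bid Modifiers

Platforms often describe a value as a base bid multiplied by attribute modifiers. The next result covers this case when the $d$ parameters are scaled to lie in $[0,1]$.

**Corollary 7.** *Suppose that $v_{at}=w_{at}(z_a)$, where $z_a\in[0,1]^d$ has any finitely supported distribution and each $w_{at}:[0,1]^d\to[0,1]$ is 1-Lipschitz in each argument. For every segment distribution and every $\varepsilon\in(0,1)$,*
$$k\ge A\big(1+d\ln(1+d/\varepsilon^2)\big)/\varepsilon^4\quad\Longrightarrow\quad\mathrm{Rev}_k\ge\mathrm{OPT}-14\Lambda\varepsilon.$$

*Proof.* See Web Appendix B.

The shortlist grows nearly linearly in the number of modifiers, although the number of segments may grow exponentially.

## 6 Discussion & Conclusion

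A publisher does not have to choose between one disclosed impression and a secret auction over all segments. For bounded values, a shortlist or a batch recovers the optimal revenue up to a small additive loss. The required length is bounded in terms of the number of advertisers and their common information, however finely the audience is segmented.

Several limits remain. First, the exponent $1/8$ in Theorem 3(b) is not known to be tight. Second, the guarantees are additive, so they are most informative when revenue is a substantial share of the largest value. Third, incentives and participation are Bayesian, and the publisher must commit to the way it draws decoys.

Finally, we bound the number of bids but make no claim about running time. The prices in Proposition 2 solve a transport problem that can be exponentially large. Computing them efficiently, and measuring how many decoys real markets need, are natural next steps.

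## Web Appendix A: Proofs from Section 4

**Proof of Proposition 1.** Constraint (1) gives $\mathrm{CL}\le\sum_a\mathbb EW_a\le\Lambda$.

Take a BIC and BIR mechanism for the weights $p$. Define a local rule as the conditional expectation of its allocation $x_t$ given $(\theta_a,v_{at})_a$. This lies in $X$ by convexity. Fix an advertiser and drop its index, writing $\bar x_t(v)$ and $\bar m(v)$ for its interim allocation and payment. Then
$$y_t(\theta,w)=\mathbb E[\bar x_t(v)\mid\theta,\ v_t=w].$$
Set $f(\theta)=\mathbb E[\bar m(v)\mid\theta]$. The mean utility of class $\theta$ is $W(\theta)-f(\theta)$, which is nonnegative by BIR.

Given $\theta$ and $\theta'$, draw pairs $(v_t,v_t')$ from the couplings that attain $M(\theta,\theta')$, independently across $t$. By conditional independence, $v$ and $v'$ have the laws of classes $\theta$ and $\theta'$. Given $v_t'$, the value $v_t$ is independent of the other coordinates of $v'$. Therefore $\mathbb E[v_t\bar x_t(v')]=\mathbb E[v_ty_t(\theta',v'_t)]$. Averaging the constraint that $v$ should not report $v'$ gives (1). Hence $\mathrm{OPT}\le\mathrm{CL}$.

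Each set of couplings is a polytope, so the class program is a finite linear program. Attach optimal multipliers to the linear inequalities that make up (1). An optimal solution maximizes the resulting Lagrangian. The part of the Lagrangian that involves the rule is linear in the numbers $y_{at}(\theta,w)$, so it has the form $\sum_tp_t\,\mathbb E\sum_a\sigma_{at}(\theta_a,v_{at})x_{at}$. This expression is maximized pointwise over $X$. ∎

**Proof of Proposition 2.** Fix an advertiser and a value $r$ of its seed. Choose masses $\nu(v,v')\ge0$, with both marginals at most $F$, to maximize
$$\sum_{v,v'}\nu(v,v')\big[u(v,v',r)+\delta f(v',r)\big].$$
Set $J=1$ on this mass, and couple the leftover masses arbitrarily with $J=0$. Doing so for every $r$ defines a rematching.

Linear programming duality gives $U_r(v)\ge0$ and $P_r(v')\ge0$ such that
$$U_r(v)\ge u(v,v',r)+\delta f(v',r)-P_r(v').$$
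Equality holds wherever $\nu>0$, and $U_r(v)=0$ if $v$ has leftover mass.

The mechanism draws the seeds privately. For each advertiser it draws $(v',J)$ from the rematching, conditional on the seed and the report. It runs the target on the inputs $(v',r)$. An advertiser with $J=1$ receives its allocation and pays $(1-\delta)f(v',r)+P_r(v')$. An advertiser with $J=0$ receives nothing and pays nothing.

This is feasible. If the other advertisers are truthful, their inputs are independent and have their true laws. A truthful report then yields $U_r(v)\ge0$, and no report yields more. So the mechanism is BIC and BIR.

Comparison with the rematching $v'=v$, $J=1$ shows that $\delta\,\mathbb E[Jf(v',r)]\ge\delta\,\mathbb Ef-\Delta$. Since $P_r\ge0$, the revenue bound follows. ∎

## Web Appendix B: Proofs of the Revenue Guarantees

### B.1 Preliminaries

Write $\mathrm{Ent}$ for Shannon entropy. We use four facts.

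**Seeds.** The strong functional representation lemma (Li and El Gamal 2018, Theorem 1) says the following. For finite random variables $(v,\theta)$, there is a finite $r_0$, independent of $v$, such that $\theta$ is a function of $(v,r_0)$ and, in bits, $\mathrm{Ent}(\theta\mid r_0)\le I(\theta;v)+\log_2(I(\theta;v)+1)+4$. In nats this implies
$$\mathrm{Ent}(\theta\mid r_0)\le3\big(I(\theta;v)+1\big).\tag{2}$$

**Selection.** For finite random variables $Y,K,Z$ and a function $g$, let $\Gamma(y,j)=\ln\mathbb E[e^{g(y,j,Z)}\mid Y=y]$. Then
$$\mathbb E\,g(Y,K,Z)\le\mathbb E\,\Gamma(Y,K)+I(K;Z\mid Y).\tag{3}$$
This is the Donsker–Varadhan inequality for the laws of $Z$ given $(Y,K)$ and given $Y$, averaged over $(Y,K)$.

**Sampling.** Let the values $v_t$, $t\notin B$, be independent of each other and of $L\sim p^{\otimes k}$. Let $\phi(t,w)\in[0,1]$ vanish for $t\in B$. For $0<\lambda\le1/2$,
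$$\ln\mathbb E\exp\Big(\lambda\sum_{i=1}^k\phi(t_i,v_{t_i})\Big)\le k(\lambda+3\lambda^2)\sum_tp_t\,\mathbb E\phi(t,v_t).\tag{4}$$
To see this, put $z_t=kp_t(e^{\lambda\phi(t,v_t)}-1)$. Given $v$, the expectation over $L$ is at most $\exp\sum_tz_t$. We have $kp_t\le1$ outside $B$, and $e^x-1\le x+0.6x^2$ on $[0,1/2]$. So $z_t\le1$, and
$$e^{z_t}\le1+z_t+z_t^2\le1+kp_t(\lambda+3\lambda^2)\phi(t,v_t).$$
Independence across $t$ gives (4).

**Transport.** For random variables $w,y\in[0,1]$ with given marginals, there are functions $\phi,\psi$ with values in $[0,1]$ such that
$$wy\le\phi(w)+\psi(y),\qquad\mathbb E\phi(w)+\mathbb E\psi(y)=\max_{\text{couplings}}\mathbb E[wy].\tag{5}$$
Let $E=\{(x,x')\in[0,1]^2:\Pr(w>x)\le\Pr(y>x')\}$. Take $\phi(w)$ to be the area of $E\cap\{x<w\}$, and $\psi(y)$ to be the area of $E^c\cap\{x'<y\}$. These two sets cover the rectangle $[0,w)\times[0,y)$, which gives the inequality. The means add up to $\iint\min\{\Pr(w>x),\Pr(y>x')\}\,dx\,dx'$. The comonotone coupling attains this value.

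### B.2 Proof of Theorem 3

The upper bounds in (a) follow from Section 4.2 and Proposition 1. We prove the lower bounds.

Let $\omega_a=(\theta_a,(v_{at})_{t\in B})$. This is also a class variable. Take an optimal solution of its class program, with quantities $y,W,M,f$ and value $\mathrm{CL}_\omega\in[\mathrm{OPT},\Lambda]$. In case (a), $\omega_a$ and $\theta_a$ determine each other, so $\mathrm{CL}_\omega=\mathrm{CL}$.

We drop the advertiser index where possible. Write $v^\circ=(v_t)_{t\notin B}$, and split $M$ into its sums over $B$ and its complement:
$$M(\omega,\omega')=M^B(\omega,\omega')+M^\circ(\theta,\omega').$$
Let $s=\sum_{t\notin B}p_t\,\mathbb Ey_t(\omega,v_t)$. Then $\sum_as_a\le\Lambda$.

**Step 1: The target.** We will choose a seed $r$, independent of $v$, and a *label* $\ell$ that is a function of $(v,r)$. The label will determine $\theta$ and satisfy the following condition:

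(∗) Given $(\omega,\ell)$, the vector $v^\circ$ has law $\bigotimes_{t\notin B}Q_t^\theta$.

The target charges $f(\omega)$ and applies the local rule on $B$. Outside $B$, it applies the local rule after replacing each $\omega_a$ by a fresh draw $\tilde\omega_a$ from the law of $\omega_a$ given $\ell_a$.

By (∗), the triples $(\tilde\omega,\ell,v^\circ)$ and $(\omega,\ell,v^\circ)$ have the same law. The interim allocation outside $B$ is therefore
$$\hat y_t(\ell,w)=\mathbb E[y_t(\tilde\omega,w)\mid\ell].$$
Since $\mathbb E\mu^L=p$, the mean truthful utility, averaged over $L$, is $\mathbb E[W(\omega)-f(\omega)]$.

**Step 2: The gain from rematching.** For each $L$, choose a rematching that attains $\Delta$ for the weights $\mu^L$. This gives a joint law of $(L,r,v,v',J)$ in which $(L,r,v)$ and $(L,r,v')$ have the same product law. Primes denote quantities computed from $(v',r)$. From now on, $\tilde\omega$ is a fresh draw given $\ell'$.

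For $t\notin B$ and fixed $(\theta,\ell')$, apply (5) to $w\sim Q_t^\theta$ and to $\hat y_t(\ell',w')$ with $w'\sim Q_t^{\theta'}$. This yields
$$v_t\,\hat y_t(\ell',v_t')\le\phi_{\theta,\ell'}(t,v_t)+\psi_{\theta,\ell'}(t,v_t').$$
Set both functions to zero on $B$. Let $\hat M(\theta,\ell')$ be the $p$-weighted sum of their means under $Q_t^\theta$ and $Q_t^{\theta'}$.

Since $w\le1$, we have $\mathbb E\hat M\le s$. A maximum over couplings is convex in the allocation, so also
$$\hat M(\theta,\ell')\le\mathbb E[M^\circ(\theta,\tilde\omega)\mid\theta,\ell'].$$

Apply (3) with
$$Y=\ell,\qquad K=(\ell',J),\qquad Z=(L,v^\circ),\qquad g=\lambda J\sum_i\phi_{\theta,\ell'}(t_i,v_{t_i}).$$
Condition (∗) lets us bound $\Gamma$ by (4). Because $Z$ is independent of $r$,
$$I(K;Z\mid Y)\le I(Y,K,r;Z)=I(Y,K;Z\mid r)\le2\,\mathrm{Ent}(\ell\mid r)+\ln2.$$
The same argument applies to $\psi$, with $Y=\ell'$, $K=(\ell,J)$ and $Z=(L,v'^\circ)$. Adding the two bounds and dividing by $\lambda k$ gives
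$$\mathbb E\Big[J\sum_{t\notin B}\mu^L_tv_t\hat y_t(\ell',v'_t)\Big]\le\mathbb E[JM^\circ(\theta,\tilde\omega)]+3\lambda s+\frac{4\,\mathrm{Ent}(\ell\mid r)+2\ln2}{\lambda k}.$$

On $B$, the surrogate's allocation is worth exactly $M^B(\omega,\omega')$. By (1), $J(M(\omega,\omega')-f(\omega'))\le W(\omega)-f(\omega)$. Hence
$$\mathbb E\Delta\le D+3\lambda s+\frac{4\,\mathrm{Ent}(\ell\mid r)+2\ln2}{\lambda k},\qquad D=\mathbb E\big[J\big(M^\circ(\theta,\tilde\omega)-M^\circ(\theta,\omega')\big)\big].\tag{6}$$

Suppose that $\sum_a\mathbb E\Delta_a\le\Lambda\delta^2$ for some $\delta\in(0,1)$. Applying Proposition 2 to each list and averaging gives
$$\mathrm{Rev}_k\ge\mathrm{CL}_\omega-2\Lambda\delta.\tag{7}$$

**Step 3: Part (a).** Let $\eta=(H/k)^{1/2}$. We may assume $\eta<1/64$, since otherwise the claim is trivial. Take $r=r_0$ from (2) and $\ell=\theta$. Then (∗) holds and $\tilde\omega=\omega'$, so $D=0$. With $\lambda=2\eta$, (2) and (6) give
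$$\sum_a\mathbb E\Delta_a\le3\lambda\Lambda+\frac{14H}{\lambda k}\le13\Lambda\eta.$$
Now use (7) with $\delta=\sqrt{13\eta}$, noting that $2\sqrt{13}<8$.

**Step 4: A short label for part (b).** Let $\eta=(H\ln(eA)/k)^{1/4}$. We may assume $\eta<1/169$. Put $n=\lceil H/\eta^2\rceil$.

For $t\notin B$, let $q_\theta(t,\cdot)$ be the quantile function of $Q_t^\theta$. Let $y^*_\omega(t,\cdot)$ be the quantile function of $y_t(\omega,v_t)$ given $\omega$. Set both to zero on $B$. Since comonotone couplings are optimal,
$$M^\circ(\theta,\omega')=\sum_tp_t\int_0^1q_\theta(t,u)\,y^*_{\omega'}(t,u)\,du.$$

The seed $r$ consists of $r_0$ and $n$ fresh independent triples $(\tilde t_i,u_i,e_i)$. Within each triple the components are independent, $\tilde t_i\sim p$, and $u_i,e_i$ are uniform on $[0,1]$. Define
$$b_i=\mathbf 1\{e_i<y^*_\omega(\tilde t_i,u_i)\},\qquad\kappa=(\tilde t_i,u_i,b_i)_{i\le n},\qquad\ell=(\theta,\kappa).$$
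Only finitely many step functions are involved, so $u_i$ and $e_i$ can be replaced by their cells in a finite partition. Condition (∗) holds because $\kappa$ depends only on $\omega$ and the fresh triples.

Each bit $b_i$ has mean $s$. Its entropy is at most $s\ln(e/s)\le s\ln(eA)+1/A$. Therefore
$$\sum_a\mathrm{Ent}(\ell_a\mid r_a)\le3H+2n\Lambda\ln(eA).$$
Take $\lambda=4\eta$ and use $H\le n\le2H/\eta^2$. Summed over advertisers, the last two terms of the bound (6) are at most
$$3\lambda\Lambda+\frac{22\,n\Lambda\ln(eA)}{\lambda k}\le23\Lambda\eta.\tag{8}$$

**Step 5: The error from compression.** Define
$$G_\theta(\kappa')=\frac1n\sum_iq_\theta(\tilde t_i,u_i)\,b_i'.$$
Let $Y$ be either $\omega'$ or $\tilde\omega$. The pairs $(\omega',\kappa')$ and $(\tilde\omega,\kappa')$ have the same law. So for fixed $\theta$, and conditional on $Y$, the quantity $G_\theta(\kappa')$ is an average of $n$ independent variables in $[0,1]$ with mean $M^\circ(\theta,Y)$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
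$$\ln\mathbb E\big[e^{\pm\eta n(G_\theta(\kappa')-M^\circ(\theta,Y))}\,\big|\,Y\big]\le\eta^2n\,M^\circ(\theta,Y).$$

We apply (3) with $K=(\theta,J)$ and $Z=\kappa'$. To bound the information term, note that $Y$ determines $\theta'$, and that $(Y,\kappa')$ is independent of $r_0$ given $\omega'$. Hence
$$I(r_0;\kappa'\mid Y)\le I(r_0;Y,\kappa'\mid\theta')\le I(r_0;\omega'\mid\theta')\le I(r_0,\theta';v')=\mathrm{Ent}(\theta\mid r_0).$$
It follows from (2) that
$$I(K;\kappa'\mid Y)\le I(r_0;\kappa'\mid Y)+\mathrm{Ent}(K\mid r_0)\le7\big(I(\theta;v)+1\big).$$
Also $\mathbb EM^\circ(\theta,Y)\le s$. Thus (3), with $g=\pm\eta nJ(G_\theta(\kappa')-M^\circ(\theta,Y))$, gives
$$\Big|\mathbb E\big[J\big(G_\theta(\kappa')-M^\circ(\theta,Y)\big)\big]\Big|\le\eta s+\frac{7(I(\theta;v)+1)}{\eta n}.$$
Using this for both choices of $Y$ yields $\sum_aD_a\le2\Lambda\eta+14H/(\eta n)\le16\Lambda\eta$.

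Together with (8), this gives $\sum_a\mathbb E\Delta_a\le39\Lambda\eta$. Now use (7) with $\delta=\sqrt{39\eta}$, noting that $2\sqrt{39}<13$. ∎

### B.3 Proofs of Corollaries 6 and 7

**Corollary 6.** If $B$ is empty, $\mu^L$ is the empirical distribution of $L$, which proves the first claim.

In general, split the batch into $n$ lists, and let $\bar\mu$ be the average of their vectors $\mu^L$. Concavity gives $\mathbb E\,\mathrm{Rev}(\bar\mu)\ge\mathrm{Rev}_k$. Also $\mathrm{Rev}(\bar\mu)\le\Lambda\sum_t\bar\mu_t\le2\Lambda$.

Let $\zeta=\max_{t\in B}(1-\hat p_t/p_t)^+$, with $\zeta=0$ if $B$ is empty. Then $\hat p\ge(1-\zeta)\bar\mu$, so $\mathrm{Rev}(\hat p)\ge\mathrm{Rev}(\bar\mu)-2\Lambda\zeta$. There are fewer than $k$ frequent segments, and each has expected count above $n$. The Chernoff bound gives $\Pr(\zeta>x)\le ke^{-nx^2/2}$. Hence $\mathbb E\zeta^2\le2\ln(ek)/n$, and the claim follows. ∎

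**Corollary 7.** Round each coordinate of $z_a$ down to a multiple of $\varepsilon^2/d$. Every value moves by at most $\varepsilon^2$. We first show that $\mathrm{Rev}(\mu)$ moves by at most $3\Lambda\varepsilon\sum_t\mu_t$.

In either of the two markets, use a seed to draw the coupled valuation in the other market. Take the other market's optimal mechanism as the target, with its interim payments as fees. That mechanism is BIC and BIR for the coupled valuations. So a rematching gains at most $\varepsilon^2$ times the sum of the expected $\mu$-weighted allocations of $v$ and $v'$. Thus $\sum_a\Delta_a\le2\varepsilon^2\Lambda\sum_t\mu_t$, and Proposition 2 with $\delta=\varepsilon$ gives the bound.

Consequently, $\mathrm{OPT}$ and $\mathrm{Rev}_k$ each move by at most $3\Lambda\varepsilon$. In the rounded market, the rounded parameter is a class variable that determines all values, and its entropy is at most $d\ln(1+d/\varepsilon^2)$. Theorem 3(a) bounds the loss in that market by $8\Lambda\varepsilon$. ∎

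## Web Appendix C: Proof of Theorem 4

### C.1 The Market

Set
$$m=\Big\lfloor\frac1{256\varepsilon}\Big\rfloor,\quad N=\lfloor e^{I_0/3}\rfloor,\quad\rho=\frac1{4A},\quad\tau=\frac4{m^2},\quad T=\big\lceil3A(4096m)^4\ln N\big\rceil.$$
For small enough $c$ and large enough $C$,
$$m\ge8,\qquad N^{1/4}\ge1024Am^2,\qquad \sqrt N\ge4T,\qquad \frac{cAI_0}{\varepsilon^4}\le k_0:=\frac{Am^4\ln N}{16}.$$

Each advertiser has a level $j\in\{0,\dots,m\}$. Let
$$h_j=\frac{m+j}{2m},\qquad q_j=\Pr(\text{level}\ge j)=\frac1{2h_j}.$$
Then $q_m=1/2$, and for $j<m$,
$$\Pr(\text{level}=j)\,h_j=\frac{q_{j+1}}{2m}.\tag{9}$$

Each level $j<m$ has its own collection of $N$ patterns in $\{-1,1\}^T$. An advertiser at that level draws a pattern $\xi$ uniformly from the collection. At level $m$, the pattern is $\xi=0$. Given the level and the pattern, the advertiser draws independent bits $b_t$ with mean $\rho(1+\tau\xi_t)$, and its values are $v_t=h_jb_t$.

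The level and the pattern form a class variable with $mN+1$ values. So the common information is at most $I_0$, and $H\le3A\ln N$.

We choose the patterns to have two properties. A bar denotes an average over segments.

1. Every pattern has $|\bar\xi|\le1/8$. Any patterns $\xi,\xi'$ from different levels satisfy $\overline{(\xi'-\xi)^+}\ge3/8$.
2. For every level and every set $K$ of at most $k_0$ segments, the law of $(b_t)_{t\in K}$ given the level is within total variation distance $N^{-1/4}$ of independent Bernoulli$(\rho)$ bits.

Draw all signs independently and uniformly. The averages in property 1 have means $0$ and $1/2$. By Hoeffding's inequality, that property fails with probability at most $4(mN+1)^2e^{-T/128}<1/2$.

For property 2, fix $K$ and a level below $m$. Relative to independent Bernoulli$(\rho)$ bits, one pattern has likelihood ratio
$$\prod_{t\in K}\Big(1+\tau\xi_t\frac{b_t-\rho}{1-\rho}\Big).$$
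For each $b$, its mean over $\xi$ is one. Its second moment over $\xi$ and Bernoulli$(\rho)$ bits is
$$\Big(1+\frac{\tau^2\rho}{1-\rho}\Big)^{|K|}\le e^{2\tau^2\rho k_0}=\sqrt N.$$
The average over $N$ patterns thus has variance at most $N^{-1/2}$. So the expected total variation distance is at most $N^{-1/4}/2$.

Changing one pattern changes this distance by at most $1/N$. By McDiarmid's inequality, the distance exceeds $N^{-1/4}$ with probability at most $e^{-\sqrt N/2}$. A union bound over levels and sets gives $m2^Te^{-\sqrt N/2}<1/2$. Patterns with both properties therefore exist.

Let $R_0=1-(1-\rho/2)^A$. For each $t$, this is the probability that some level-$m$ advertiser has $b_t=1$.

### C.2 Revenue with Shortlists

Fix a posterior $\mu$ supported on a set $K$ of at most $k_0$ segments, and fix a BIC and BIR mechanism. For one advertiser, let $U_j$ be its mean utility at level $j$. Let $Z_j$ be the mean of $\sum_t\mu_tb_tx_t$ at that level.

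By property 2, valuations at levels $j+1$ and $j$ can be coupled so that their bits agree on $K$ with probability at least $1-2N^{-1/4}$. The first valuation can report the second, so
$$U_{j+1}\ge U_j+\frac{Z_j}{2m}-2N^{-1/4}.$$
The mean payment at level $j$ is $h_jZ_j-U_j$. Using $U_0\ge0$ and (9), the terms $Z_j$ with $j<m$ cancel. The advertiser's expected payment is at most $Z_m/2+2mN^{-1/4}$.

The terms $Z_m/2$ add up over advertisers to at most $R_0$, because there is one slot. Every policy with such shortlists therefore earns at most
$$R_0+2AmN^{-1/4}\le R_0+\frac1{512m}.\tag{10}$$

### C.3 Revenue under Secrecy

We construct a solution of the class program. Call an advertiser *interested* in $t$ if its bit $b_t$ equals one. The local rule is as follows.

- If some level-$m$ advertisers are interested, give the slot to one of them uniformly at random.
- If exactly one advertiser is interested and its level is $j<m$, give it the slot with the probability that makes its interim allocation equal to $y_j=h_j/2$.
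- Otherwise leave the slot empty.

The second case is feasible, because no other advertiser is interested with probability at least $1-2\rho A=1/2$. An interested level-$m$ advertiser has an interim allocation $y_m\ge7/8$ that does not depend on $t$, and $A\rho y_m/2=R_0$.

Put $c_j=\rho y_j/(2m)$ and $g=\rho\tau/32=\rho/(8m^2)$. Then $c_0\ge g$ and $c_{j+1}\ge c_j+g$.

For classes $\theta=(j,\xi)$ and $\theta'=(j',\xi')$, we have $W(\theta)=\rho h_jy_j(1+\tau\bar\xi)$. The best coupling maximizes the chance that both bits equal one, so
$$M(\theta,\theta')-W(\theta')=\rho y_{j'}\Big[(h_j-h_{j'})(1+\tau\bar\xi')-h_j\tau\,\overline{(\xi'-\xi)^+}\Big].$$
This is nonpositive when $j=j'$. When $j\ne j'$, property 1 and $y_{j'}\ge1/4$ give
$$M(\theta,\theta')-W(\theta')\le(j-j')c_{j'}+\rho y_{j'}\Big(\frac\tau{16}-\frac{3\tau}{16}\Big)\le(j-j')c_{j'}-g.$$

Define rents $V_j=\sum_{i<j}(c_i-g)\ge0$ and fees $f(\theta)=W(\theta)-V_j$. To verify (1), it suffices to show that $V_j-V_{j'}\ge(j-j')c_{j'}-g$ for $j\ne j'$. For $j>j'$, this holds because $c_i-g\ge c_{j'}$ whenever $i>j'$. For $j<j'$, it holds because $c_i\le c_{j'}$ whenever $i<j'$.

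By (9) and property 1,
$$\mathbb EW\ge\sum_{j<m}q_{j+1}c_j+\frac{\rho y_m}2-2g,\qquad\mathbb EV=\sum_{j<m}q_{j+1}(c_j-g).$$
Since $q_{j+1}\ge1/2$ and $m\ge8$, we get $\mathbb Ef\ge\rho y_m/2+mg/4$. Summing over advertisers gives $\mathrm{CL}\ge R_0+1/(128m)$.

Corollary 5 and the choice of $T$ now give
$$\mathrm{OPT}\ge R_0+\frac1{128m}-\frac1{512m}.$$
Comparing with (10), every policy whose shortlists have at most $k_0$ segments loses at least $1/(256m)\ge\varepsilon$. ∎
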